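\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Enc}{Enc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{The Obfuscated Posterior Mean Answers $n^{3/2}$ Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Bayesian adaptive data analysis, a curator holding $n$ samples answers queries from an analyst with whom he shares a correct prior. His natural strategy is to compute the posterior mean of each query and disguise it, for instance by adding noise or rounding. Elder showed that such strategies can be defeated with $O(n^4\log n)$ queries. This leaves plenty of room above the roughly $n^2$ queries that the curator can answer by ignoring the prior and adding noise to the empirical mean.

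We ask whether the posterior mean even reaches that baseline, and find that it does not. At constant accuracy, the noisy posterior mean answers $\tilde\Omega(n^{3/2})$ queries under every prior, and there is a prior under which every way of obfuscating the posterior mean fails after $O(n^{3/2})$ queries. More generally, for $q$ queries and accuracy $\eps$, the sample complexity of this family of methods is $\sqrt q/\eps^2+q^{2/3}/\eps^{4/3}$, up to one logarithmic factor.
\end{abstract}

\section{Introduction}

When a data set is reused, later questions are chosen with the answers to earlier ones in hand, and the usual statistical guarantees stop applying. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{preserving} modeled this as a game between a curator, who holds the data, and an analyst, who asks about the population. The standard remedy is simple: if the curator adds noise to each empirical mean, then $n$ samples support about $n^2$ queries \cite{bnsssu}.

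Elder \cite{elder} observed that the matching lower bounds use an analyst who already knows the population. He proposed a Bayesian game in which the two players share a correct prior and the analyst knows nothing more. In that game the posterior mean takes over from the empirical mean, and he studied several ways of obfuscating it: noise, prior-sensitive rounding, and proxy distributions. His main theorem shows that none of these answers the exponential number of queries that is possible without adaptivity.

In this paper we make a more modest comparison. \emph{Is the obfuscated posterior mean at least as good as the obfuscated empirical mean?} One would expect so. The prior is correct, and the analyst learns only what the curator tells her, so at every step the posterior mean has the smallest expected squared error of any estimate. On the other hand, it is unstable, and one data point can move it by a constant. The arguments from differential privacy therefore do not apply to it, and it is not obvious that it supports more than linearly many queries.

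The truth lies strictly in between, at $n^{3/2}$ queries. Exact inference under a correct prior can use up a data set polynomially faster than ignoring the prior does.

\subsection{Mean-Based Curators}

Write $\nu(f)=\E_{x\sim\nu}f(x)$. A \emph{model} consists of a finite universe $\X$ and a prior over distributions on $\X$, which are called \emph{hypotheses}. Its \emph{dimension} is $\log|\X|$. As in \cite{elder}, the curator is ``he'' and the analyst is ``she,'' and neither is computationally bounded.

\begin{center}\fbox{\begin{minipage}{4.8in}\textbf{The Bayesian Game} \cite{elder}

The model and the parameters $n,q\in\mathbb N$ and $0<\eps,\delta<1$ are public.

A hypothesis $p$ is drawn from the prior and shown to neither player.

The curator gets a sample $S=(x_1,\dots,x_n)\sim p^n$.

In round $t=1,\dots,q$, the analyst picks a query $f_t:\X\to[0,1]$, and the curator returns a number $a_t$. It is \emph{$\eps$-accurate} if $|a_t-p(f_t)|<\eps$.

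The curator \emph{wins} if, against every analyst, all $q$ answers are $\eps$-accurate with probability at least $1-\delta$.
\end{minipage}}\end{center}

Let $\mu=\E[p\mid S]$. This is a distribution on $\X$, and the posterior mean of a query $f$ is $\mu(f)$.

\begin{defn}A curator is \emph{mean-based} if each answer $a_t$ is a function of the public information, his own random coins, the queries $f_1,\dots,f_t$, and the exact values $\mu(f_1),\dots,\mu(f_t)$.\end{defn}

The curators in Elder's main theorem answer with a randomized function of $\mu(f_t)$ and the prior law of $p(f_t)$, so they are mean-based. Our definition also allows memory, and so it includes the Bayesian version of private multiplicative weights.

\subsection{Previous Bounds}

The closest result to ours is Elder's attack, which forces constant error with $O(n^4\log n)$ queries \cite{elder}. We know of no later improvement for this family of curators. The positive results concern particular priors: noise and rounding succeed on linear classification \cite{elder}, and no obfuscation is needed under a Dirichlet prior \cite{dirichlet}.

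The baseline is due to Bassily, Nissim, Smith, Steinke, Stemmer and Ullman \cite{bnsssu}. They show that the noisy empirical mean wins with $n=\tilde O(\sqrt q/\eps^2)$ samples from any distribution, and hence under any prior. The attacks of Hardt and Ullman \cite{hu} and Steinke and Ullman \cite{su}, the latter with $O(n^2)$ queries, need an analyst who knows $p$. So does the recent $O(n\log n)$ attack on deterministic curators \cite{deterministic}. Nissim, Stemmer and Tsfadia \cite{nst} obtain a roughly quadratic attack without this knowledge, but it uses cryptographic assumptions and applies only to efficient curators.

One could try to analyze the posterior mean using only the fact that it is concentrated around the truth on each fixed query. Bassily and Freund \cite{typical} study this kind of hypothesis and answer about $n$ queries. Rapoport, Cohen and Stemmer \cite{concentrated} show, using correlated data, that concentration alone cannot take noise addition any further. A superlinear guarantee has to use something more about posteriors.

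\subsection{Summary of Results}

Throughout the paper, let
\[M=\frac{\sqrt q}{\eps^2}+\frac{q^{2/3}}{\eps^{4/3}}\qquad\text{and}\qquad L=\ln\frac{8q}{\eps\delta}.\]

\begin{thm}[Informal, see Theorems \ref{upper} and \ref{lower}]The posterior mean with Gaussian noise wins under every model with $O(ML)$ samples. Every mean-based curator needs $\Omega(M)$ samples to win under every model.\end{thm}

The first term of $M$ is the baseline. The second is the extra cost of using the posterior mean, and it dominates as soon as $q>\eps^{-4}$.

In Section \ref{noisy} we prove the positive half. The property of posteriors that we use is that $\mu$ is an average of hypotheses, any of which could have been the truth. Whatever we can prove about the true hypothesis thus holds for nearly all of the terms in that average at once.

In Section \ref{reading} we sharpen Elder's slightly correlated queries so that they read small posterior means through any obfuscation. In Section \ref{building} we use them against a model built from secret sharing, in which each piece of information that leaks lets the analyst extract the next piece faster. That model has enormous dimension. We also give an attack with $O(n^2)$ queries in polynomial dimension, which is the setting of Elder's $O(n^4\log n)$ bound. Section \ref{disc} discusses the exponent and what remains open.

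\section{Noisy Posterior Mean under Every Prior}\label{noisy}

The \emph{noisy posterior mean} curator answers with $\mu(f_t)$ plus independent $N(0,\sigma^2)$ noise. We use more noise than \cite{elder} does, about as much as accuracy permits.

\begin{thm}\label{upper}If $n\ge2000ML$, the noisy posterior mean curator with $\sigma^2=\eps^2/(8L)$ wins under every model.\end{thm}

The proof has two steps that support each other. First, if someone who knows $p$ can predict the posterior means with only a few hints, then the answers have revealed little about $S$ beyond $p$, and $S$ still looks like a fresh sample from $p$. Second, if $S$ looks like a fresh sample from nearly every hypothesis in the posterior, then those hypotheses are close to each other, and any one of them predicts the posterior means with only a few hints. An induction on the rounds keeps this from being circular.

We fix the analyst's coins, so that $f_t$ is a function of $a_{<t}=(a_1,\dots,a_{t-1})$. Set
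\[\gamma=\frac1{2\sqrt M},\qquad N=\left\lfloor\min\{\sqrt M,\eps^2M\}\right\rfloor,\qquad r=\frac{Nn\gamma^2}{32},\qquad H=(2q+1)^N.\]
Here $\gamma$ will be the precision of the predictions and $N$ the number of hints. Since $1/\eps^2\le M\le2q/\eps^2$, we have $N\ge1$ and
\begin{equation}\label{params}
N\gamma\le\frac12,\qquad N\gamma^2\le\frac{\eps^2}4,\qquad\frac\eps{3q}\le\gamma\le\frac\eps2,\qquad H\le e^{NL},\qquad r\ge15NL.
\end{equation}
The definition of $M$ also gives $q\le\min\{\eps^2M^{3/2},\eps^4M^2\}\le2\eps^2MN$, so
\begin{equation}\label{budget}
\frac{q\gamma^2}{2\sigma^2}=\frac{qL}{\eps^2M}\le2NL.
\end{equation}

\subsection{Testing Hypotheses}

We first say what it means for $S$ to look like a sample from $p$. The statistic below is a variant of Catoni's mean estimator \cite{catoni}. Let $\psi(u)=1+u+2u^2$, which is always positive. A hypothesis $p$ \emph{passes} the test $h:\X\to[-\frac12,\frac12]$ if
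\[p(h)-\frac rn\;\le\;\frac1n\sum_{i=1}^n\ln\psi(h(x_i))\;\le\;p(h)+2p(h^2)+\frac rn.\]

\begin{lem}\label{test}For fixed $p$ and $h$ and for $S\sim p^n$, the probability that $p$ fails $h$ is at most $2e^{-r}$. If $p$ and $p'$ both pass $h$ on the same sample, then
\[p'(h)-p(h)\le2p(h^2)+\frac{N\gamma^2}{16}.\]\end{lem}
\begin{proof}We have $\E\prod_i\psi(h(x_i))\le\exp(np(h)+2np(h^2))$. For $u\le\frac12$ we also have $(1-u)\psi(u)=1+u^2(1-2u)\ge1$, so
\[\E\prod_i\frac1{\psi(h(x_i))}\le(1-p(h))^n\le\exp(-np(h)).\]
Markov's inequality applied to each product proves the first claim. For the second, combine the left inequality for $p'$ with the right inequality for $p$, and note that $2r/n=N\gamma^2/16$.\end{proof}

The tests for round $t$ will be
\[\T_t=\left\{\pm\frac\eps8f_t\right\}\cup\left\{\frac\gamma4(g_1+\dots+g_N):g_1,\dots,g_N\in\{\pm f_1,\dots,\pm f_t\}\right\}.\]
This set is determined by $a_{<t}$ and has at most $2H$ elements. By \eqref{params}, they all take values in $[-\frac12,\frac12]$.

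\subsection{Trackers}

Given the sample and the answers, we attach a \emph{tracker} to every hypothesis $p$, true or not. It keeps a function $w:\X\to\mathbb R$, initially zero, and its prediction for a query $f$ is
\[p(f)+\gamma\,p(wf).\]
In round $t$, as long as its prediction for $f_t$ differs from $\mu(f_t)$ by more than $\gamma$, it makes a \emph{correction}: it adds $f_t$ to $w$ if the prediction is too low, and subtracts $f_t$ if it is too high. It halts for good upon making its $N$th correction overall. We say that $p$ \emph{survives} round $t$ if its tracker has not halted by the end of that round. Every hypothesis survives round $0$.

This is a perceptron. Correcting a predictor only on its mistakes is a familiar idea in private query release \cite{hr,gru}, and counting the lists of mistakes is the description length method of \cite{generalization}. Here the trackers appear only in the analysis.

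Call $p$ \emph{exceptional} if, for some $t\le q$, it survives round $t-1$ but fails a test in $\T_t$.

\begin{lem}\label{rare}The true hypothesis is exceptional with probability at most $\gamma\delta/16$.\end{lem}
\begin{proof}Fix $t$, and fix a list of fewer than $N$ corrections, each specified by a round and a sign. There are at most $H$ such lists. For $s<t$, let $\hat a_s$ be the prediction for $f_s$ after applying the listed corrections from rounds up to $s$. As the list is fixed, $\hat a_s$ depends only on $p$ and $a_{<s}$.

Let $P$ be the actual law of $(p,S,a_{<t})$. Let $Q$ be the law in which $(p,S)$ is drawn in the same way, but each $a_s$ is $\hat a_s$ plus independent $N(0,\sigma^2)$ noise. Let $A$ be the event that $|\mu(f_s)-\hat a_s|\le\gamma$ for all $s<t$, and let $B$ be the event that $p$ fails a test in $\T_t$.

Under $Q$, the sample is independent of $a_{<t}$ given $p$. Lemma \ref{test} therefore gives $Q(B)\le4He^{-r}$. If $\varphi$ is the $N(0,\sigma^2)$ density, then $\int\varphi(a-u)^2/\varphi(a-v)\,da=e^{(u-v)^2/\sigma^2}$. The $s$th condition in $A$ depends only on $(p,S,a_{<s})$, so integrating out $a_{t-1},\dots,a_1$ in that order yields
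\[\E_Q\left[(dP/dQ)^2\,1_A\right]\le e^{q\gamma^2/\sigma^2}.\]
By Cauchy--Schwarz and \eqref{budget}, $P(A\cap B)\le2\sqrt H\,e^{2NL-r/2}$.

If $p$ survives round $t-1$, then $A$ holds for the list of corrections that its tracker actually made. Summing over rounds and lists and using \eqref{params}, the probability that $p$ is exceptional is at most
\[2qH^{3/2}e^{2NL-r/2}\le2qe^{-4NL}\le2q\left(\frac{\eps\delta}{8q}\right)^4\le\frac{\gamma\delta}{16}.\qedhere\]\end{proof}

\subsection{Averaging over the Posterior}

The second step is deterministic.

\begin{lem}\label{survive}Fix a sample and a sequence of $q$ answers, and suppose that the exceptional hypotheses have total weight at most $\gamma/8$ under the posterior given $S$. Then every hypothesis $p$ that is not exceptional survives all $q$ rounds, and satisfies $|\mu(f_t)-p(f_t)|\le\eps/2$ for all $t$.\end{lem}
\begin{proof}Suppose inductively that all non-exceptional hypotheses survive round $t-1$. By definition, they then pass every test in $\T_t$. Let $p$ be one of them and let $h\in\T_t$. Average $p'(h)-p(h)$ over $p'$ drawn from the posterior, using Lemma \ref{test} when $p'$ is not exceptional and the trivial bound $2\|h\|_\infty$ when it is. This gives
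\begin{equation}\label{close}
\mu(h)-p(h)\le2p(h^2)+\frac{N\gamma^2}{16}+\frac\gamma4\|h\|_\infty.
\end{equation}

Suppose that the tracker of $p$ halts in round $t$. Write its corrections as $g_1,\dots,g_N\in\{\pm f_1,\dots,\pm f_t\}$, and let $w_j=g_1+\dots+g_j$. The $j$th correction was made because
\[\mu(g_j)-p(g_j)>\gamma+\gamma\,p(w_{j-1}g_j).\]
Since $2w_{j-1}g_j\ge w_j^2-w_{j-1}^2-1$, summing over $j$ gives
\[\mu(w_N)-p(w_N)>\frac{N\gamma}2+\frac\gamma2\,p(w_N^2).\]
For the test $h=\gamma w_N/4\in\T_t$, this reads $\mu(h)-p(h)>2p(h^2)+N\gamma^2/8$. But $\|h\|_\infty\le N\gamma/4$, so \eqref{close} says the opposite. Hence $p$ survives round $t$, which completes the induction.

Finally, taking $h=\pm\eps f_t/8$ in \eqref{close} and using \eqref{params},
\[|\mu(f_t)-p(f_t)|\le\frac\eps4+\frac{N\gamma^2}{2\eps}+\frac\gamma4\le\frac\eps2.\qedhere\]\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]The answers are generated from $S$ and independent noise, so the law of $p$ given $S$ and the answers is just the posterior given $S$. The expected posterior weight of the exceptional hypotheses thus equals the probability that the true hypothesis is exceptional. By Lemma \ref{rare} and Markov's inequality, this weight exceeds $\gamma/8$ with probability at most $\delta/2$.

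The true hypothesis is itself exceptional with probability at most $\delta/4$. Some noise term has magnitude at least $\eps/2$ with probability at most $2qe^{-L}\le\delta/4$. Outside of these three events, Lemma \ref{survive} shows that every answer is $\eps$-accurate.\end{proof}

\section{Reading Posterior Means through Obfuscation}\label{reading}

We now change sides and assemble tools for the analyst. From here on, $\eps\le\frac1{16}$ is rational and $n\ge1/\eps^2$. Every model will have finitely many hypotheses and rational probabilities.

\subsection{Masks}

A \emph{probe} for a model is a function $g:\X\to\{-1,0,1\}$ such that $|p(g)|\le\eps$ for every hypothesis $p$. The analyst would like to know $\mu(g)$, but if she asks directly, the curator can safely pretend that it is zero. Elder's solution is to add a fresh uniform random variable to the query, and to detect the small shift by counting answers above $\frac12$. We use this together with a random sign, which stops a curator with memory from learning the shift and cancelling it. The sign plays a role similar to that of the one-time pads in \cite{hu,su}.

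Let $W=4\eps$. The numbers $\mu(g)/4$, over all samples and probes, form a finite set of rationals. Choose $\zeta>0$ so that they and $W$ are integer multiples of $\zeta$. A \emph{mask} is an independent pair $(\theta,\xi)$, where $\theta$ is uniform on the odd multiples of $\zeta/2$ in $[-W,W]$ and $\xi$ is a uniform sign.

In the \emph{masked} version of the model, the prior also draws an independent mask $(\theta_t,\xi_t)$ for each round, and every data point lists all of these masks. To use the probe $g$ in round $t$, the analyst asks
\begin{equation}\label{probing}
f_t(x)=\frac12+\theta_t+\frac{\xi_t}4\,g(x)\in[0,1],
\end{equation}
where the mask is read from $x$.

The choice of $g$ may depend on the earlier answers and also on the earlier signs $\xi_1,\dots,\xi_{t-1}$. The analyst does not know those signs, but they are written in $x$, so $f_t$ is still a function on the universe that she can specify from the earlier answers alone. The posterior is certain of the masks, and therefore
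\[\mu(f_t)=\frac12+\theta_t+\frac{\xi_t}4\mu(g)\qquad\text{and}\qquad p(f_t)=\frac12+\theta_t+\frac{\xi_t}4p(g),\]
where $g$ is the probe selected by the true signs. In the same way, any quantity computed from earlier answers and signs can be used in any later query. We say that the analyst \emph{obtains} such a quantity.

The two values displayed above differ by at most $\eps/2$, so an accurate answer to \eqref{probing} lies within $2\eps$ of $\mu(f_t)$. We may assume that the curator's answers to these queries always do. Indeed, moving each such answer to the nearest point of that interval gives another mean-based curator, and nothing changes on any run in which the original curator is always accurate.

\begin{lem}\label{edge}Let $b_t=1$ if $a_t\ge\frac12$, and $b_t=-1$ otherwise. Condition on the unmasked part of the sample, the curator's coins, and the first $t-1$ masks. Then for every mean-based curator,
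\[\E[\xi_tb_t]=\frac{\mu(g)}{16\eps}.\]\end{lem}
\begin{proof}The conditioning fixes the earlier rounds, the function $f_t$, and the number $u=\mu(g)/4$. Hence $b_t=\beta(\theta_t+\xi_tu)$ for a fixed function $\beta$, and $\beta(y)$ is the sign of $y$ whenever $|y|>2\eps$. We have
\[\E[\xi_tb_t]=\tfrac12\left(\E\beta(\theta_t+u)-\E\beta(\theta_t-u)\right).\]
By symmetry, suppose that $u\ge0$. The laws of $\theta_t+u$ and $\theta_t-u$ agree, except that the first puts mass $u/W$ on $(W-u,W+u)$ and the second puts this mass on $(-W-u,-W+u)$. Since $W-u>2\eps$, the function $\beta$ is $1$ on the first interval and $-1$ on the second. So $\E[\xi_tb_t]=u/W$.\end{proof}

For $\Delta\le\eps$, the analyst \emph{measures $g$ at strength $\Delta$} by using it in $R=\lceil2^{44}\eps^2/\Delta^2\rceil$ consecutive rounds and averaging the numbers $16\eps\xi_tb_t$. By Lemma \ref{edge}, their deviations from $\mu(g)$ are martingale differences with variance at most $256\eps^2$. Say that the measurement \emph{fails} if the average is off by $\Delta/4$ or more. By Chebyshev's inequality, this has probability at most $2^{-32}$, conditionally on the unmasked sample and all earlier rounds.

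\subsection{Broadcasting a Key}

The analyst will use measurements to read strings that depend on the sample, which we call \emph{keys}. An error-correcting code saves her a logarithmic factor. For each $k$, fix a linear map $\Enc:\F_2^k\to\F_2^m$ with $m=6k$ such that distinct codewords differ in more than $m/4$ places. A random linear map has this property with positive probability, since $2^ke^{-m/8}<1$.

\begin{defn}On a given sample, probes $g_1,\dots,g_m$ \emph{broadcast} $\kappa\in\F_2^k$ at strength $\Delta$ if, for all but at most $m/16$ indices $j$,
\[|\mu(g_j)|=\Delta\ \text{ if }\Enc(\kappa)_j=1,\qquad|\mu(g_j)|\le\Delta/4\ \text{ if }\Enc(\kappa)_j=0.\]\end{defn}

\begin{lem}\label{decode}Suppose the analyst has obtained a list of probes that broadcast $\kappa\in\F_2^k$ at strength $\Delta\le\eps$. With $O(k\eps^2/\Delta^2)$ further queries she obtains $\kappa$, except with conditional probability $2^{-6k}$.\end{lem}
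\begin{proof}She measures each probe, records a $1$ if the result exceeds $\Delta/2$ in magnitude and a $0$ otherwise, and decodes to the nearest codeword. By a union bound over sets of indices, the probability that at least $m/16$ measurements fail is at most $2^m(2^{-32})^{m/16}=2^{-m}$. Otherwise fewer than $m/8$ recorded bits are wrong, and the decoding is correct.\end{proof}

\subsection{Shared Signs}

Why would the posterior mean broadcast anything? It depends on what the curator is able to deduce, and secret sharing lets us tie that to any property of the sample we like. We use the standard scheme for a general access structure \cite{isn,bl}.

Suppose that each data point has a \emph{name} in a finite set, and let $\A$ be a family of $n$-element sets of names. To \emph{share} a sign $\chi\in\{\pm1\}$ according to $\A$, the prior draws signs $(c_{A,y})_{y\in A}$ uniformly subject to $\prod_{y\in A}c_{A,y}=\chi$, independently for each $A\in\A$. A data point named $y$ lists $c_{A,y}$ for every $A\in\A$ containing $y$.

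If the set of names in the sample belongs to $\A$, the listed shares determine $\chi$. If it does not, then the sample misses a name from every $A\in\A$. In that case the shares it contains are independent and uniform whatever $\chi$ is, and they have no effect on the posterior of $\chi$.

\section{A Chain of Keys}\label{building}

Our model has several layers. The first hides a query that the curator cannot answer, indexed by a long key $\kappa_0$. The next broadcasts $\kappa_0$, but finding the right probes requires a key $\kappa_1$ of half the length. This continues until the key has $O(\sqrt n)$ bits, and the last layer broadcasts that key on probes that everyone knows.

Let $k_0$ be the power of two in $[16\eps^2n,32\eps^2n)$, let $k_\ell=k_0/2^\ell$, and let $D\ge0$ be the least index with $k_D\le32\sqrt n$. The numbers $k_0,\dots,k_D$ are distinct integers, all at least $16$.

In the construction, \emph{signs} are uniform and are drawn once by the prior, while \emph{coins} are flipped afresh for each data point. Apart from the dependences that we state, all choices are independent. Each data point also carries a fresh uniform \emph{tag} in $\{1,\dots,1000n^2\}$. The tags in the sample are distinct except with probability $1/2000$.

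\subsection{The Target Layer}

Layer $0$ has a sign $\chi_\kappa$ for each $\kappa\in\F_2^{k_0}$, and each data point has a coin $u_\kappa\in\{\pm1\}$ with mean $2\eps\chi_\kappa$. Call $\kappa$ \emph{tied} if $|\sum_iu_\kappa(x_i)|\le1/(8\eps)$. The key $\kappa_0$ is the lexicographically first tied index, if there is one. The following routine estimate is proved in Appendix A.

\begin{lem}\label{tied}The key $\kappa_0$ exists except with probability $e^{-16}$. Given the flips of a tied coin, each value of its sign has probability at least $\frac13$.\end{lem}

\subsection{The Locked Layers}

For $1\le\ell\le D+1$, the name of a data point in layer $\ell$ consists of its tag and its coins from layer $\ell-1$. When the tags are distinct, the key $\kappa_{\ell-1}$ will be a function of the set of these names. For $1\le j\le6k_{\ell-1}$, let $\A_{\ell,j}$ be the family of $n$-element sets of names for which $\kappa_{\ell-1}$ exists and $\Enc(\kappa_{\ell-1})_j=1$.

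Now let $1\le\ell\le D$ and set
\[\Delta_\ell=\frac{k_\ell}{4n}\le4\eps^2\le\eps.\]
For each $\kappa\in\F_2^{k_\ell}$ and $j\le6k_{\ell-1}$, layer $\ell$ has a sign $\chi_{\ell,\kappa,j}$, shared according to $\A_{\ell,j}$. For each $\kappa$, a data point has one coin $e_{\ell,\kappa}\in\{0,1\}$ with mean $\Delta_\ell$, and it lists
\[g_{\ell,\kappa,j}=e_{\ell,\kappa}\,\chi_{\ell,\kappa,j}\qquad\text{for all }j.\]
These coordinates are probes, with $p(g_{\ell,\kappa,j})=\Delta_\ell\chi_{\ell,\kappa,j}$.

For most $\kappa$, some data point has $e_{\ell,\kappa}=1$ and simply shows the curator the signs. The key $\kappa_\ell$ is the first $\kappa$ for which this does not happen, that is, for which $e_{\ell,\kappa}=0$ throughout the sample. Each $\kappa$ qualifies independently with probability $(1-\Delta_\ell)^n\ge4^{-\Delta_\ell n}=2^{-k_\ell/2}$. So $\kappa_\ell$ exists except with probability $\exp(-2^{k_\ell/2})$.

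\subsection{The Open Layer}

Let $\Delta_*=1/\lceil2^{35}\sqrt n\rceil\le\eps$. For each $j\le6k_D$, layer $D+1$ has a sign $\chi^*_j$, shared according to $\A_{D+1,j}$, and each data point has a coin $g^*_j\in\{\pm1\}$ with mean $\Delta_*\chi^*_j$. These coins are probes too.

Call $j$ \emph{revealing} if the conditional mean of $\chi^*_j$, given only the $n$ flips of $g^*_j$, exceeds $\frac14$ in magnitude. The bias is small enough that this is rare, as we check in Appendix A.

\begin{lem}\label{weak}Among $m$ independent coins of this kind, more than $m/16$ are revealing with probability at most $2^{-m}$.\end{lem}

\subsection{The Attack}

\begin{thm}\label{lower}There is an absolute constant $C$ such that, for all $0<\eps\le\frac1{16}$ and $n\ge1/\eps^2$, there are a model and a deterministic analyst asking at most
\[C\min\{\eps^4n^2,\;\eps^2n^{3/2}\}\]
queries against which every mean-based curator gives an answer that is not $\eps$-accurate with probability at least $\frac14$.\end{thm}

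In this range of parameters, winning under every model with $\delta<\frac14$ therefore requires $n=\Omega(M)$.

\begin{proof}Increasing $\eps$ slightly, we may assume that it is rational. Take the masked version of the model just described.

We first compute the posterior. Group each sign with its shares. These groups are independent under the prior, and the likelihood of a data point is a product of factors, each of which involves at most one group. Hence the groups remain independent under the posterior, and each sign is informed only by its own shares and the coordinate attached to it ($u_\kappa$, $g_{\ell,\kappa,j}$ or $g^*_j$).

Suppose that the tags are distinct, that $\kappa_0,\dots,\kappa_D$ all exist, and that at most a $\frac1{16}$ fraction of the open layer's indices are revealing. In the open layer, $\mu(g^*_j)=\Delta_*\E[\chi^*_j\mid S]$. If $\Enc(\kappa_D)_j=1$, the shares determine the sign and $|\mu(g^*_j)|=\Delta_*$. Otherwise the shares say nothing, and $|\mu(g^*_j)|\le\Delta_*/4$ unless $j$ is revealing. So these probes broadcast $\kappa_D$ at strength $\Delta_*$.

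In a locked layer $\ell$, the probes $g_{\ell,\kappa_\ell,j}$ vanish on the whole sample, and the shares are the only evidence about their signs. Thus $|\mu(g_{\ell,\kappa_\ell,j})|$ is $\Delta_\ell$ if $\Enc(\kappa_{\ell-1})_j=1$, and $0$ otherwise. These probes broadcast $\kappa_{\ell-1}$ at strength $\Delta_\ell$.

The analyst applies Lemma \ref{decode} to the open layer, and then to layers $D,D-1,\dots,1$, each time using the key she has just obtained to select the probes. The probability that one of our suppositions is false or some decoding is wrong is at most
\[\frac1{2000}+e^{-16}+\sum_{\ell=1}^D\exp(-2^{k_\ell/2})+2^{-6k_D}+\sum_{\ell=0}^D2^{-6k_\ell}<\frac1{100}.\]

Her last query is $(1+u_\kappa)/2$, where $\kappa$ is the last key she obtained. Condition on the full sample and the curator's coins, which fixes $\kappa$ and the last answer. If $\kappa=\kappa_0$, then by Lemma \ref{tied} the true answer is $\frac12+\eps$ or $\frac12-\eps$, each with probability at least $\frac13$. No answer is $\eps$-accurate for both. The curator therefore fails with probability at least $0.99/3>\frac14$.

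It remains to count queries. Since $k_D\le32\min\{\eps^2n,\sqrt n\}$, the open layer costs
\[O(k_D\eps^2/\Delta_*^2)=O\left(\eps^2n\cdot\min\{\eps^2n,\sqrt n\}\right).\]
If $D=0$, we are done. Otherwise $\eps^2n>\sqrt n$, so the minimum in the theorem is $\eps^2n^{3/2}$. In this case $k_D>16\sqrt n$, and the locked layers cost
\[\sum_{\ell=1}^DO\left(\frac{k_{\ell-1}\eps^2}{\Delta_\ell^2}\right)=\sum_{\ell=1}^DO\left(\frac{\eps^2n^2}{k_\ell}\right)=O\left(\frac{\eps^2n^2}{k_D}\right)=O(\eps^2n^{3/2}).\qedhere\]\end{proof}

\subsection{Polynomial Dimension}

At constant $\eps$, the dimension of this model is doubly exponential in $n$. For a smaller example, we can attach an open layer directly to Elder's linear classification model and replace the general sharing scheme by a linear one, as in \cite{kw}.

\begin{thm}\label{small}For $n\ge256$, there are a model of dimension $\mathrm{poly}(n)$ and an analyst asking $O(n^2)$ queries against which every mean-based curator gives an answer that is not $\frac1{16}$-accurate with probability at least $\frac18$.\end{thm}
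\begin{proof}The prior draws uniform $v_0\in\F_2$ and $v\in\F_2^n$. A data point contains $(y,z)$, where $y\in\F_2^n$ is uniform and $z=v_0+\langle v,y\rangle$. With probability $\prod_{i=1}^n(1-2^{-i})>0.28$, the sampled $y_i$ form a basis. In that case exactly two pairs $(v_0,v)$ fit the data, say $(0,\kappa)$ and $(1,\kappa')$. They are equally likely, and $\kappa'\ne\kappa$. The query $1[z=\langle\kappa,y\rangle]$ has true answer $1$ under the first and $\frac12$ under the second.

Write $\Enc(\kappa)_j=\langle c_j,\kappa\rangle$ for $j\le6n$. For each $j$, the prior also draws a uniform $\lambda_j\in\F_2^{n+1}$ and sets $\chi^*_j=(-1)^{\langle\lambda_j,(c_j,1)\rangle}$. A data point lists the share $\langle\lambda_j,(y,z)\rangle$ and a coin $g^*_j$ with mean $\Delta_*\chi^*_j$. As before, the posterior is a product over $(v_0,v)$ and the $\lambda_j$.

When the $y_i$ form a basis, the vectors $(y_i,z_i)$ span the graph of $y\mapsto\langle\kappa,y\rangle$. This graph contains $(c_j,1)$ exactly when $\Enc(\kappa)_j=1$. The shares determine $\chi^*_j$ in that case and are independent of it otherwise. By Lemmas \ref{weak} and \ref{decode} with $\eps=\frac1{16}$, an analyst in the masked model obtains $\kappa$ with overall probability at least $0.27$, using $O(n/\Delta_*^2)=O(n^2)$ queries. She then asks the query above, and the curator fails with probability at least $0.27/2>\frac18$.

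The unmasked model has dimension $O(n)$. The mask spacing $\zeta$ only needs to accommodate the probes $g^*_j$. With $K=1/\Delta_*$, their posterior means are $\pm1/K$ or
\[\pm\frac1K\cdot\frac{(K+1)^i-(K-1)^i}{(K+1)^i+(K-1)^i}\qquad(0\le i\le n).\]
These have a common denominator with $O(n^2\log n)$ bits, so each of the $O(n^2)$ masks has polynomial length.\end{proof}

\section{Discussion}\label{disc}

\subsection{The Exponent}

Informally, the attack uses two sources of leakage. With no key, the analyst can see what the curator has deduced about an effect of size $1/\sqrt n$, since the flips alone do not settle its sign. With a key of $k$ bits, she can find a part of the population of size about $k/n$ that the sample missed, and see what he has deduced about that. At constant accuracy, these leak about $1/n$ and $k^2/n^2$ bits per query. The second rate overtakes the first at $k=\sqrt n$, which takes $n^{3/2}$ queries to reach. After that, each doubling of the key is quicker than the last.

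The same threshold appears in Section \ref{noisy}. The only use of $N\le\sqrt M$ there is to keep the tests $\gamma w_N/4$ bounded. With more corrections, a small part of the population could dominate a test, and the locked layers show that this limit cannot be removed.

\subsection{Information Symmetry}

Our analyst has no side information. The signs $\xi_t$ are in the curator's data, and a mean-based curator simply does not consult them except through the queries. Neither does the noisy empirical mean, which nevertheless answers $\tilde\Omega(n^2)$ queries on the same models. The difference is that the empirical mean never combines shares from different data points.

For the curators in Elder's main theorem, the analyst can even draw the $\xi_t$ herself. The prior law of the true answer to \eqref{probing} is the same for either choice of sign, so Lemma \ref{edge} still holds.

\subsection{Open Problems}

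In polynomial dimension and at constant accuracy, Theorems \ref{upper} and \ref{small} place the number of queries between $\tilde\Omega(n^{3/2})$ and $O(n^2)$. We do not know whether the locked layers can be made succinct. We also do not know whether the factor $L$ in Theorem \ref{upper} can be removed for constant $\delta$. Finally, our lower bounds do not cover a curator who uses the entire posterior law of each query's value, and it would be interesting to know whether that is enough to recover the baseline.

\section{Conclusions}

How much reuse can the posterior mean withstand? Despite its instability, a little noise carries it well past a linear number of queries, whatever the prior. But it can reflect what the data points imply jointly, which the empirical mean never does, and an analyst can use each such leak to open a larger one. In the worst case, no obfuscation lasts beyond order $n^{3/2}$ queries. A curator who wants the quadratic guarantee under every prior needs more from his data than the Bayes estimates of the queries he is asked.

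\begin{thebibliography}{99}
\bibitem{typical} R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.
\bibitem{bnsssu} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{bl} J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. \emph{CRYPTO}, 1988.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem{deterministic} E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
\bibitem{generalization} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
\bibitem{preserving} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
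\bibitem{elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem{dirichlet} S. Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.
\bibitem{gru} A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. \emph{TCC}, 2012.
\bibitem{hr} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{hu} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem{isn} M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. \emph{IEEE Globecom}, 1987.
\bibitem{kw} M. Karchmer and A. Wigderson. On span programs. \emph{Structure in Complexity Theory}, 1993.
\bibitem{nst} K. Nissim, U. Stemmer, and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. \emph{NeurIPS}, 2023.
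\bibitem{concentrated} E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.
\bibitem{su} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\end{thebibliography}

\section*{Appendix A: Two Estimates for Biased Coins}

\begin{proof}[Proof of Lemma \ref{tied}]Let $\Sigma$ be the sum of the $n$ flips of one coin, and let $T=1/(8\eps)$, so that $2\le T\le\sqrt n$. The posterior odds on its sign are $\left(\frac{1+2\eps}{1-2\eps}\right)^\Sigma$. If $|\Sigma|\le T$, the logarithm of these odds has magnitude at most $5\eps T<\ln2$. This proves the second claim.

For the first claim, begin with a fair coin. By Chebyshev's inequality, $|\Sigma|\le2\sqrt n$ with probability at least $\frac34$. That range contains at most $3\sqrt n$ attainable values. At least $\lfloor T\rfloor\ge T/2$ of them satisfy $|\Sigma|\le T$, and these are the most likely ones. So a fair coin is tied with probability at least $T/(8\sqrt n)=1/(64\eps\sqrt n)$.

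Once we average over the sign, the likelihood ratio of a sequence $u_1,\dots,u_n$ relative to the fair coin is
\[\frac12\prod_i(1+2\eps u_i)+\frac12\prod_i(1-2\eps u_i)\ge(1-4\eps^2)^{n/2}\ge e^{-3\eps^2n},\]
by the AM--GM inequality. Since $\eps\sqrt n\le e^{\eps^2n}$ and $\eps^2n\ge1$, each coin is tied with probability at least $2^{-6}e^{-4\eps^2n}\ge2^{-12\eps^2n}$. There are at least $2^{16\eps^2n}$ independent coins, so the probability that none is tied is at most $\exp(-2^{4\eps^2n})\le e^{-16}$.\end{proof}

\begin{proof}[Proof of Lemma \ref{weak}]The expected magnitude of the conditional mean of a uniform sign equals the total variation distance between the laws of the observations under its two values. For one flip, these laws have relative entropy $\Delta_*\ln\frac{1+\Delta_*}{1-\Delta_*}\le3\Delta_*^2$. By Pinsker's inequality, the distance for $n$ flips is at most $2\Delta_*\sqrt n\le2^{-34}$. By Markov's inequality, each coin is revealing with probability at most $2^{-32}$. The coins are independent, so a union bound over sets of indices gives $2^m(2^{-32})^{m/16}=2^{-m}$.\end{proof}

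\end{document}
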